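# Two Preferred Houses: Complexity Dichotomies for Envy and Happiness in Graphical House Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study house allocation on an agent graph in the model of Dhar, Hota, Dey and Kolay. Every agent has a list of preferred houses, and envies a neighbour who holds one of them unless it holds one itself. The first objective is to minimize the number of envious agents. The second is to maximize, subject to the first, the number of agents holding a preferred house. Both problems are known to be NP-hard with lists of size at most two, and also on 3-regular graphs. We ask on which agent graphs lists of size at most two are really hard.

For such lists, we minimize envy in time $m^{O(\delta)}$, where $m$ is the number of houses and $\delta\ge 1$ bounds the degeneracy of the graph. This is polynomial on trees, planar graphs and bounded-degree graphs. The exponent cannot be improved to $o(\delta)$ under the Exponential Time Hypothesis, and with lists of size three the problem is NP-hard on trees.

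We then prove two dichotomies for lists of size at most two. On a class defined by finitely many forbidden induced subgraphs, minimizing envy is polynomial if degeneracy is bounded, and NP-hard otherwise. On an arbitrary hereditary class, the happiness problem is polynomial if deleting a bounded number of vertices leaves maximum degree at most one, and NP-hard otherwise. In particular, unless P = NP, the two objectives differ in complexity already on forests.

## 1 Introduction

When rooms, offices or shifts are handed out, people compare their share with that of the few people they know. Often they also care about only one or two of the options. Sparse social networks and short preference lists are therefore natural restrictions of the House Allocation problem, and it is natural to impose them together.

Dhar, Hota, Dey and Kolay [4] place the agents on a graph and give each agent $a$ a set $\mathcal P_a$ of preferred houses. An agent is *happy* if it receives a house of $\mathcal P_a$. It is *envious* if it is unhappy and a neighbour receives such a house. They study two problems: minimizing the number of envious agents, and maximizing the number of happy agents among the allocations of minimum envy. We call these Min-Envy and Max-Happy.

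Both problems are polynomial when each agent prefers one house. With at most two preferred houses, they are NP-hard on complete graphs [15] and on complete bipartite graphs [4]. They are also NP-hard on 3-regular graphs [4], but that reduction uses long lists. So the known hard instances with short lists are dense, and the known sparse ones have long lists. Moreover, every result of [4] treats the two objectives alike. This suggests the question of this paper.

> *If every agent prefers at most two houses, which agent graphs make the problems hard, and is the answer the same for envy and for happiness?*

### 1.1 Contributions

Let $m$ be the number of houses and $d$ the largest size of a list.

First, we solve Min-Envy with $d\le2$ in time $m^{O(\delta)}$ on $\delta$-degenerate graphs (Theorem 7, Section 3). Thus the two kinds of hardness in [4] cannot be combined unless P = NP. The algorithm rests on a structural fact. Giving a house to one agent can force a long chain of further assignments, but if a zero-envy allocation exists, then in some such allocation all forced assignments stem from $O(\delta)$ sources (Theorem 3).

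Next, we show the limits of this algorithm in Section 4. For $d\le 2$, Min-Envy is NP-hard on graphs of any fixed girth, and the exponent $O(\delta)$ is optimal under the Exponential Time Hypothesis (ETH) (Theorem 10). For $d=3$, it is NP-hard on trees of maximum degree four (Theorem 11).

In Section 5 we turn to Max-Happy with $d\le2$. It is NP-hard on disjoint three-vertex paths and on disjoint triangles (Theorem 12). It is solvable in time $m^{O(\tau+1)}$ when deleting $\tau$ vertices leaves maximum degree at most one (Theorem 13).

Finally, Section 6 shows that these results leave no gap. For $d\le 2$ we obtain the following (Theorems 16 and 17).

| Problem | Classes of agent graphs | Polynomial if | Otherwise |
|---|---|---|---|
| Min-Envy | defined by finitely many forbidden induced subgraphs | degeneracy is bounded | NP-hard |
| Max-Happy | all hereditary classes | $\tau$ is bounded | NP-hard |

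### 1.2 Related Work

On the complete graph, Gan, Suksompong and Voudouris [7] find an envy-free allocation, if one exists, using violators of Hall's condition. We use such violators in Claim 5. Kamiyama, Manurangsi and Suksompong [11] prove that minimizing the number of envious agents is NP-hard for binary utilities, and Madathil, Misra and Sethia [15] sharpen this to $d\le 2$. Hosseini, Kumar and Roy [8] study the interplay of envy and welfare, also without a graph.

Beynier et al. [1] introduced envy along the edges of a network. For strict rankings, they show that deciding whether a locally envy-free allocation exists is NP-complete even on a matching. Hosseini et al. [9] minimize the total envy along edges for identical valuations. Inamdar, Jain and Pandey [10] allow non-identical valuations. They give algorithms for few house types, exponential algorithms for trees and planar graphs, and an allocation of envy at most one for binary valuations on graphs of maximum degree one. That last result uses a spare house to finish an allocation, as does our proof of Theorem 13.

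The closest work is [4]. Besides the results above, it gives exact algorithms for arbitrary lists, which take exponential time on trees and planar graphs, and a polynomial algorithm for bounded vertex cover number. From [4] we borrow the scheme of guessing part of an allocation and completing it by a matching, and the notion of an angry agent. To our knowledge, no polynomial algorithm for Min-Envy with $d\le2$ was known even on trees.

Section 6 uses a theorem of Kierstead and Penrice [13]. Its form of argument, which reduces a finitely defined class to a few unavoidable families, is familiar from structural graph theory; see Lozin and Razgon [14].

## 2 Preliminaries

An instance consists of a set $\mathcal A$ of $n$ agents, a set $\mathcal H$ of $m\ge n$ houses, a graph $\mathcal G$ on $\mathcal A$, and possibly empty lists $\mathcal P_a\subseteq\mathcal H$ for $a\in\mathcal A$. We put $d=\max_a|\mathcal P_a|$ and write $N(a)$ for the neighbourhood of $a$. A house on no list is a *dummy*.

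An *allocation* is an injection $\phi:\mathcal A\to\mathcal H$. Agent $a$ is *happy* if $\phi(a)\in\mathcal P_a$, and *exposed* if $\phi(a')\in\mathcal P_a$ for some $a'\in N(a)$. It is *envious* if it is exposed and unhappy. An allocation is *zero-envy* if no agent is envious.

> **Min-Envy** (Optimal House Allocation of Agent Network in [4])
> **Input:** $\mathcal A,\mathcal H,\mathcal G,(\mathcal P_a)_{a\in\mathcal A}$.
> **Question:** Find an allocation with the fewest envious agents.

> **Max-Happy** (Optimally Happy House Allocation of Agent Network in [4])
> **Input:** $\mathcal A,\mathcal H,\mathcal G,(\mathcal P_a)_{a\in\mathcal A}$.
> **Question:** Among the solutions of Min-Envy, find one with the most happy agents.

A graph is *$\delta$-degenerate* if every non-empty subgraph has a vertex of degree at most $\delta$. Any $s$ vertices then span at most $\delta s$ edges. Throughout, $\delta$ is a positive integer. We write $\tau(\mathcal G)$ for the least number of vertices whose deletion leaves maximum degree at most one; this is the 3-path vertex cover number [2]. Every graph is $(\tau+1)$-degenerate. A class is *hereditary* if it is closed under taking induced subgraphs.

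Adding $m-n$ isolated agents with empty lists changes neither the objectives, nor the degeneracy, nor $\tau$. In our algorithms we therefore assume $n=m$, so that allocations are bijections.

For $W\subseteq\mathcal A$, a pair $(a,h)\in\mathcal A\times\mathcal H$ is *blocked by $W$* if some $u\in W\cap N(a)$ has $h\in\mathcal P_u$. That is, giving $h$ to $a$ would expose a member of $W$.

**Lemma 1.** *Let $d\le2$, let $\mathcal G$ be $\delta$-degenerate, and let $W\subseteq\mathcal A$. At most $4\delta|W|$ pairs of $W\times\mathcal H$ are blocked by $W$.*

*Proof.* There are at most $2\delta|W|$ ordered pairs $(a,u)$ of adjacent agents in $W$. Each accounts for at most two blocked pairs. ∎

**Lemma 2.** *If $d\le 2$ and $\mathcal G$ is $\delta$-degenerate, some allocation has at most $4\delta$ envious agents.*

*Proof.* Under a uniformly random allocation, agent $u$ is exposed with probability at most $2\deg(u)/m$. These bounds sum to at most $4\delta$. ∎

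## 3 Minimizing Envy on Sparse Agent Graphs

In this section $d\le2$, $n=m$, and $\mathcal G$ is $\delta$-degenerate. By Lemma 2 we can afford to guess the envious agents, so the main task is to find zero-envy allocations.

Consider a zero-envy allocation $\phi$. An exposed agent $u$ holds one of its preferred houses, and a neighbour holds the other. Hence
$$\mathcal P_u=\{\phi(u),\phi(p(u))\}$$
for a unique neighbour $p(u)$, which we call the *parent* of $u$. A *root* is an unexposed agent that is the parent of some agent. A *ring* is a set of exposed agents that forms a cycle of the map $p$.

Rings are pairwise disjoint and have at least two agents each. The agents of a ring prefer only houses held on that ring. Starting from any exposed agent and passing repeatedly to the parent, we reach a root or a ring.

**Theorem 3.** *Let $\phi$ have the fewest exposed agents among all zero-envy allocations. Then $\phi$ has at most $10\delta$ roots and at most $24\delta$ rings.*

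*Proof.* Let $F$ be the set of unexposed agents. All agents outside $F$ are happy. We bound the roots by a single swap, and the rings by a larger rematching.

**Claim 4.** *There are at most $10\delta$ roots.*

*Proof of Claim 4.* Let $R\subseteq F$ be the set of roots. For each $a\in R$, fix an agent $c(a)$ whose parent is $a$. The agents $c(a)$ are distinct and lie outside $F$. Call a pair $(a,z)\in R\times F$ *bad* if at least one of the following holds.

- The pair $(z,\phi(a))$ is blocked by $F$.
- The pair $(a,\phi(z))$ is blocked by $F$.
- The agent $z$ is adjacent to $c(a)$.

By Lemma 1, each of the first two conditions holds for at most $4\delta|F|$ pairs. The third holds for at most $\delta(|F|+|R|)\le2\delta|F|$ pairs, since these correspond to distinct edges inside $F\cup c(R)$.

If $|R|>10\delta$, some pair $(a,z)$ is not bad. Here $z\ne a$, because $a$ is adjacent to $c(a)$. Swap the houses of $a$ and $z$. No agent of $F$ becomes exposed, and all other agents remain happy, so the new allocation is zero-envy. The two houses preferred by $c(a)$ are now held by $c(a)$ itself and by its non-neighbour $z$. So $c(a)$ is no longer exposed, contrary to the choice of $\phi$. ∎

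**Claim 5.** *Let $W$ be the union of $F$ and one or more rings. One of these rings contains an agent $x$ such that, for all but fewer than $8\delta$ agents $z\in W$, at least one of $(x,\phi(z))$ and $(z,\phi(x))$ is blocked by $W$.*

*Proof of Claim 5.* Suppose that the houses $\phi(W)$ could be redistributed among $W$ without using a pair blocked by $W$. Then no agent of $W$ would be exposed by a neighbour in $W$. Nor would it be exposed by a neighbour outside $W$: the agents of $F$ were not exposed before, and the ring agents in $W$ prefer only houses of $\phi(W)$. All agents outside $W$ would remain happy. This would be a zero-envy allocation with fewer exposed agents, which is impossible.

By Hall's theorem, there are therefore sets $X\subseteq W$ and $Y\subseteq\phi(W)$ with $|X|+|Y|>|W|$ such that every pair of $X\times Y$ is blocked by $W$. The sets $\phi(X)$ and $Y$ must meet, so choose $x\in X$ with $\phi(x)\in Y$. Since $(x,\phi(x))$ is blocked by $W$, the agent $x$ is the parent of an exposed agent of $W$. That agent lies on a ring contained in $W$, and hence so does $x$.

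Lemma 1 gives $|X||Y|\le4\delta|W|$. The larger of $|X|$ and $|Y|$ exceeds $|W|/2$, so the smaller is less than $8\delta$. Hence the larger exceeds $|W|-8\delta$. The claim follows, because $(z,\phi(x))$ is blocked for every $z\in X$, and $(x,\phi(z))$ is blocked for every $z\in\phi^{-1}(Y)$. ∎

**Claim 6.** *There are at most $24\delta$ rings.*

*Proof of Claim 6.* Suppose there are more. Let $W_0$ be the union of $F$ and all rings, and put $t=8\delta$. For $i=1,\dots,t$, apply Claim 5 to $W_{i-1}$ to obtain an agent $x_i$, and remove its ring to obtain $W_i$. The final set $W=W_t$ contains more than $16\delta$ rings, so $|W|>32\delta$.

Let $u_i$ be the agent on the ring of $x_i$ whose parent is $x_i$, and put
$$Z=W\cup\{x_1,u_1,\dots,x_t,u_t\}.$$
Fix $i$ and $z\in W$. An agent of $W_{i-1}$ that prefers $\phi(z)$ is not on a removed ring, so it lies in $W$. An agent of $W_{i-1}$ that prefers $\phi(x_i)$ lies in $F\cup\{x_i,u_i\}$. Thus, if $(x_i,\phi(z))$ or $(z,\phi(x_i))$ is blocked by $W_{i-1}$, then it is blocked by $Z$.

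Different choices of $(i,z)$ give different pairs, and all of them lie in $Z\times\mathcal H$. By Claim 5 and Lemma 1,
$$t\,(|W|-8\delta)\le4\delta\,(|W|+2t).$$
With $t=8\delta$ this says $|W|\le32\delta$, a contradiction. ∎

Claims 4 and 6 prove the theorem. ∎

The number of exposed agents need not be small. However, their houses can be recovered from those of the roots and of one agent on each ring.

**Theorem 7.** *Min-Envy with $d\le2$ can be solved in time $m^{O(\delta)}$ on $\delta$-degenerate agent graphs.*

*Proof.* Guess the set $J$ of envious agents of an optimal allocation. By Lemma 2, $|J|\le4\delta$. Replace the lists of $J$ by empty lists. The modified instance has a zero-envy allocation. Conversely, any such allocation has at most $|J|$ envious agents in the original instance, so it suffices to find one. The rest of the proof refers to the modified lists.

Let $\phi$ be as in Theorem 3. Let $S$ consist of the roots and one agent from each ring, so that $|S|\le34\delta$. Guess $S$ and the partial allocation $\psi=\phi|_S$. Apply the following rule as long as possible.

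> If an assigned agent $a$ has an unassigned neighbour $u$ with $\mathcal P_u=\{\psi(a),h\}$, and $h$ is free, set $\psi(u)=h$.

By induction, $\psi$ always agrees with $\phi$. Indeed, the agent $u$ in the rule is exposed under $\phi$, so it must hold $h$. Conversely, the rule applies to every unassigned exposed agent whose parent is assigned. Hence, when the process stops, every agent exposed under $\phi$ has been assigned.

Let $C$ be the set of assigned agents that are happy. It contains all agents exposed under $\phi$, so no pair $(a,\phi(a))$ is blocked by $\mathcal A\setminus C$. In particular, the unassigned agents can be perfectly matched to the free houses using only pairs not blocked by $\mathcal A\setminus C$. Compute any such matching and add it to $\psi$. In the resulting allocation, the agents of $C$ are happy and no other agent is exposed. It is therefore zero-envy.

There are $m^{O(\delta)}$ guesses, and each takes polynomial time. We return the best allocation found, so wrong guesses do no harm. ∎

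The procedure is summarized as Algorithm 1.

```
Algorithm 1    Input: A, H, G, (P_a), δ    Output: a minimum-envy allocation

for each J ⊆ A with |J| ≤ 4δ:
    use the empty list for every agent of J
    for each S ⊆ A with |S| ≤ 34δ and each injection ψ: S → H:
        extend ψ by the forcing rule as long as possible
        C ← the assigned agents that are happy
        if the unassigned agents can be matched to the free houses
           by pairs not blocked by A \ C:
            record the completed allocation
return a recorded allocation of least envy under the original lists
```

**Corollary 8.** *Min-Envy with $d\le2$ is solvable in polynomial time on forests, on planar graphs, on every proper minor-closed class, and on every class of bounded maximum degree.*

## 4 Hardness for Large Girth and for Three Preferred Houses

Both reductions start from Multicoloured Independent Set. The input is a graph $G=(V,E)$ with a partition of $V$ into non-empty sets $V_1,\dots,V_k$. The task is to choose one vertex from each part so that no two chosen vertices are adjacent. This problem is NP-hard and W[1]-hard in $k$, and under ETH it has no $f(k)|V|^{o(k)}$ algorithm for any computable $f$ [3].

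We create a house $h_e$ for every $e\in E$. Let $v\in V$ have incident edges $e_1,\dots,e_t$, and let $x$ be another house. The *chain of $v$ started by $x$* is a path of agents $a_v^1,\dots,a_v^t$ with lists
$$\{x,h_{e_1}\},\ \{h_{e_1},h_{e_2}\},\ \dots,\ \{h_{e_{t-1}},h_{e_t}\}.$$
It is empty if $t=0$. The chain is *active* if $a_v^j$ holds $h_{e_j}$ for every $j$. Two properties are immediate.

- In a zero-envy allocation, if a neighbour of $a_v^1$ holds $x$, then the chain is active.
- The chains of a set of vertices can all be active exactly when the set is independent.

We also need a graph of large girth in which every vertex sees every one of $k$ types. The construction is a greedy one in the tradition of Erdős and Sachs [6].

**Lemma 9.** *Fix $g\ge3$. Given $k$, one can construct in time polynomial in $k$ a graph $B$ whose vertices have types in $\{1,\dots,k\}$, such that every vertex has a neighbour of every type, the maximum degree is at most $3k$, and there is no cycle of length at most $g$.*

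*Proof.* Start with $t=2(3k)^g$ isolated vertices of each type. For each vertex $v$ and type $i$ in turn, *choose* a vertex $w$ of type $i$ and add the edge $vw$. We require that $w$ is at distance at least $g$ from $v$ and has been chosen fewer than $2k$ times.

Degrees stay at most $3k$, and no cycle of length at most $g$ appears. A suitable $w$ always exists. Fewer than $kt$ earlier choices were of type $i$, so fewer than $t/2$ vertices of that type have been chosen $2k$ times. Also, fewer than $(3k)^g=t/2$ vertices are within distance $g-1$ of $v$. ∎

**Theorem 10.** *For every fixed $g\ge3$, deciding whether a zero-envy allocation exists is NP-hard, even when $d\le2$, $n=m$, and $\mathcal G$ has no cycle of length at most $g$. On these instances the problem is W[1]-hard in the maximum degree $\Delta$, and under ETH it has no $f(\Delta)\,m^{o(\Delta)}$ algorithm. The same holds with the degeneracy in place of $\Delta$.*

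*Proof.* Given $G$ and $V_1,\dots,V_k$, construct the following instance.

- Besides the houses $h_e$, create houses $s_1,\dots,s_k$.
- For $v\in V_i$, create an agent $b_v$ with an empty list. Join it to the first agent of the chain of $v$ started by $s_i$. The agents created so far are *path agents*.
- For every path agent $a$ and every type $i$, except when $a=b_v$ with $v\in V_i$, add a new copy of the graph $B$ of Lemma 9. Join $a$ to one vertex of type $i$ in that copy.
- The vertices of these copies are agents called *guards*. A guard of type $i$ has the list $\{s_i\}$.
- Add dummy houses until $m=n$. This is possible because there are $|V|+2|E|\ge k+|E|$ path agents.

The instance has polynomial size. Every cycle lies inside a copy of $B$, and the maximum degree is at most $3k+1$.

**Forward direction.** Let $v_1,\dots,v_k$ be independent, with $v_i\in V_i$. Give $s_i$ to $b_{v_i}$ and make the chains of $v_1,\dots,v_k$ active. Give the unused houses $h_e$ to guards that have no path agent as a neighbour; there are at least $2|E|$ such guards. Give dummies to all other agents.

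No guard is exposed, since $b_{v_i}$ has no guard of type $i$ as a neighbour. The agents of the active chains are happy, and the agents $b_v$ have empty lists. The agents of the other chains see only dummies. So the allocation is zero-envy.

**Reverse direction.** Take a zero-envy allocation. Since $m=n$, each $s_i$ is allocated. Its holder has no guard of type $i$ as a neighbour, as that guard would be envious. The only such agents are the $b_v$ with $v\in V_i$, so $s_i$ is held by some $b_{v_i}$ with $v_i\in V_i$. The chains of $v_1,\dots,v_k$ are then all active, and these vertices are independent.

The parameterized statements follow because the maximum degree and the degeneracy are both at most $3k+1$. ∎

A third preferred house lets an exposed agent make a choice. This is enough for hardness on trees.

**Theorem 11.** *Deciding whether a zero-envy allocation exists is NP-hard, even when $d\le3$, $n=m$, and $\mathcal G$ is a tree of maximum degree at most four.*

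*Proof.* Write $V_i=\{v_{i,1},\dots,v_{i,n_i}\}$. Besides the houses $h_e$, create a house $s$, and houses $x_{i,j}$ and $y_{i,j}$ for each vertex $v_{i,j}$. Put $y_{0,1}=s$.

- Create a path $c_0,c_1,\dots,c_k$. The list of $c_0$ is empty, and the list of $c_i$ for $i\ge1$ is $\{y_{i-1,1},y_{i,1}\}$.
- For each $i\ge1$, create a path $b_{i,1},\dots,b_{i,n_i}$ and join $b_{i,1}$ to $c_i$. The list of $b_{i,j}$ is $\{y_{i,j},y_{i,j+1},x_{i,j}\}$, where $y_{i,j+1}$ is omitted if $j=n_i$.
- Join $b_{i,j}$ to the first agent of the chain of $v_{i,j}$ started by $x_{i,j}$.
- To every agent so far except $c_0$, attach a pendant path of four *guards*, each with the list $\{s\}$.
- Add dummy houses until $m=n$.

The graph is a tree of maximum degree at most four. Call a guard *remote* if all its neighbours are guards. Each non-guard other than $c_0$ contributes three remote guards and prefers at most three houses. So there are at least as many remote guards as non-dummy houses other than $s$. In particular, the last step is possible.

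**Forward direction.** Let the vertices $v_{i,j_i}$ be independent. Give $y_{i,1}$ to $c_i$ for $0\le i\le k$. Give $y_{i,j+1}$ to $b_{i,j}$ for $j<j_i$, give $x_{i,j_i}$ to $b_{i,j_i}$, and make the chain of $v_{i,j_i}$ active. Give the remaining non-dummy houses to remote guards, and dummies to everyone else.

No guard is exposed, since $c_0$ has no guard as a neighbour. An agent $b_{i,j}$ with $j>j_i$ sees only dummies and possibly $x_{i,j_i}$. An agent of an inactive chain sees only dummies and possibly a house $y_{i,j}$. None of these agents is exposed. Every other agent is happy or has an empty list.

**Reverse direction.** In a zero-envy allocation, $c_0$ holds $s$, because every other agent has a guard as a neighbour. By induction, $c_i$ holds $y_{i,1}$ for every $i$. So $b_{i,1}$ is exposed, and it holds $x_{i,1}$ or $y_{i,2}$. In the latter case $b_{i,2}$ is exposed, and so on. Eventually some $b_{i,j_i}$ holds $x_{i,j_i}$. The chains of the vertices $v_{i,j_i}$ are all active, so these vertices are independent. ∎

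## 5 Maximizing Happiness: Contrast with Minimizing Envy

The proof of Theorem 3 reduces the number of exposed agents, and may give up happy agents in doing so. The next result shows that Theorem 7 does not extend to Max-Happy unless P = NP.

**Theorem 12.** *Max-Happy with $d\le2$ is NP-hard on disjoint unions of three-vertex paths, and also on disjoint unions of triangles.*

*Proof.* We reduce from 3-Dimensional Matching [12]. We are given disjoint sets $X,Y,Z$ of size $q$ and a set $M\subseteq X\times Y\times Z$, and ask for $q$ pairwise disjoint triples of $M$.

The houses are $X\cup Y\cup Z$ together with $3|M|$ dummies. For each $(x,y,z)\in M$, create a path $a_1,a_2,a_3$ with lists $\{x\}$, $\{x,y\}$ and $\{y,z\}$. For the second statement, also add the edge $a_1a_3$. Allocating only dummies shows that the minimum envy is zero. We ask whether a zero-envy allocation can make $3q$ agents happy.

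**Forward direction.** For each of $q$ disjoint triples $(x,y,z)$, give $x,y,z$ to its agents $a_1,a_2,a_3$ respectively. Give dummies to all other agents. In each component, either everyone is happy or no one is exposed.

**Reverse direction.** If $3q$ agents are happy, every $x\in X$ is held by an agent who prefers it. This cannot be the agent $a_2$ of a triple, since $a_1$ would be envious. So it is the agent $a_1$ of a triple $(x,y,z)$. Then $a_2$ must hold $y$, and $a_3$ must hold $z$. The $q$ triples obtained in this way are disjoint. ∎

Components with at most two agents behave differently. Their constraints can be expressed by matchings in a non-bipartite graph.

**Theorem 13.** *Max-Happy with $d\le2$ can be solved in time $m^{O(\tau+1)}$, where $\tau=\tau(\mathcal G)$.*

*Proof.* Assume $n=m$, compute $\tau$ by exhaustive search, and fix an optimal allocation $\phi$. We first isolate a small set of agents whose houses we can guess.

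**Claim 14.** *There is a set $D$ of at most $25\tau+30$ agents for which the following hold under $\phi$.*

- (a) *$\mathcal G-D$ has maximum degree at most one, and $D$ contains all envious agents.*
- (b) *Every unhappy agent $a\in D$ satisfies $N(a)\subseteq D$ or $\mathcal P_a\subseteq\phi(D)$.*
- (c) *Either all agents outside $D$ are happy, or $\mathcal G-D$ has two isolated vertices that are unhappy agents.*

*Proof of Claim 14.* Let $S$ consist of the envious agents and of $\tau$ vertices whose deletion leaves maximum degree at most one. By Lemma 2, $|S|\le5\tau+4$.

For $S'\supseteq S$, form $\operatorname{cl}(S')$ by adding to $S'$ every component of $\mathcal G-S'$ that contains the holder of a house preferred by an unhappy agent of $S'$. This set has at most $5|S'|$ agents and satisfies (a) and (b).

Suppose that at most five components of $\mathcal G-\operatorname{cl}(S)$ contain an unhappy agent. Adding them to $\operatorname{cl}(S)$ gives the required set.

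Otherwise, take unhappy agents $z_1,\dots,z_6$ from six different components. Let $z_i'$ be the neighbour of $z_i$ in $\mathcal G-S$, if it has one. Lists have size at most two. Hence at most $12$ of the $15$ pairs $\{i,j\}$ satisfy $\phi(z_j)\in\mathcal P_{z_i'}$ or $\phi(z_i)\in\mathcal P_{z_j'}$. Say that $\{1,2\}$ satisfies neither. Let $S'$ be $S$ together with those of $z_1',z_2'$ that exist, and put $D=\operatorname{cl}(S')$.

The agent $z_1$ is isolated in $\mathcal G-S'$. Its house is not preferred by an unhappy agent of $S$, because $z_1\notin\operatorname{cl}(S)$. It is not preferred by $z_2'$, by our choice. If $z_1'$ is unhappy, then it does not prefer this house either, because $z_1'\notin S$ is not envious. So $z_1\notin D$, and likewise $z_2\notin D$. This gives (c), and $|D|\le5(5\tau+6)$. ∎

Guess $D$ and $\phi|_D$. Also guess a set $Z$, which is empty in the first case of (c) and consists of the two isolated agents in the second. Put $R=\mathcal A\setminus(D\cup Z)$ and $Q=\mathcal H\setminus\phi(D)$.

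The *partner* of an agent of $R$ is its neighbour in $R$, if any. An agent of $R$ is *angry* if a neighbour in $D$ holds a house that it prefers. A *selection* gives distinct preferred houses from $Q$ to the agents of a set $C\subseteq R$, subject to two rules.

1. Every angry agent is in $C$.
2. If an agent of $C$ receives a house that its partner prefers, then the partner is in $C$.

By (a), the happy agents of $R$ form a selection under $\phi$.

**Claim 15.** *A selection with $|C|$ maximum can be found in polynomial time.*

*Proof of Claim 15.* Let $L_a=\mathcal P_a\cap Q$. An angry agent has $|L_a|\le1$. Build a graph on $R\cup Q$ with an edge $ah$ for each $h\in L_a$, and declare the angry agents *mandatory*. For partners $u,v$ with $L_u\cap L_v\ne\emptyset$, declare both mandatory and proceed as follows.

- **Case I: one of them is angry.** That agent must take the common house, so both must be in $C$. Nothing more is needed.
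- **Case II: neither is angry, and $L_u=L_v$.** Rule 2 says that both or neither are in $C$. Add the edge $uv$, which stands for neither.
- **Case III: neither is angry, and $L_u\ne L_v$.** They share exactly one house $b$. Rule 2 forbids only that one takes $b$ while the other takes nothing. Add the edge $uv$. Replace $ub$ and $vb$ by edges $ux,vx,xy,yb$, where $x$ and $y$ are new vertices and only $x$ is mandatory.

To check Case III, consider a matching that covers $u$, $v$ and $x$. If it contains $xy$, then either $u$ and $v$ both take unshared houses, or they are matched together and take nothing. If it contains $ux$, then $v$ takes its unshared house, and $u$ takes $b$ or nothing according to whether $yb$ is used. The case of $vx$ is symmetric. These are exactly the outcomes that Rule 2 allows.

Give weight one to the edges incident with a house, and weight zero to the others. Selections then correspond to matchings that cover all mandatory vertices, and $|C|$ is the weight. A heaviest such matching can be found by Edmonds' algorithm [5], after adding to each edge a large bonus for each mandatory endpoint. ∎

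We now extend a maximum selection to an allocation $\phi'$. If $Z=\emptyset$, then $C=R$ and there is nothing to do. Otherwise, give each agent of $R\setminus C$ in turn a free house that its partner, if any, does not prefer. This is possible because the agents of $Z$ are still waiting, so at least three houses are free. Give the last two houses to $Z$.

By (b), each agent of $D$ is happy, or envious, under $\phi'$ exactly when it is so under $\phi$. The agents of $Z$ have all their neighbours in $D$ and are unexposed under $\phi$, so they remain unexposed. The agents of $C$ are happy. An agent of $R\setminus C$ is not exposed by a neighbour in $D$, by Rule 1. It is not exposed by its partner, by Rule 2 and the choice of the extension.

Thus $\phi'$ has the same envious agents as $\phi$, and at least as many happy agents. We try all $m^{O(\tau+1)}$ guesses, discard those for which a step fails, and return the best allocation found. ∎

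## 6 Complexities for Hereditary Classes of Agent Graphs

We use three known facts. Edgeless graphs count as complete bipartite.

- **(F1)** Min-Envy with $d\le2$, and hence Max-Happy, is NP-hard on complete graphs [15, Theorem 4.7] and on complete bipartite graphs [4, Theorem 4].
- **(F2)** If a hereditary class omits some complete graph and some complete bipartite graph, then there is an $r$ such that no member contains $K_{r,r}$ as a subgraph. This follows from Ramsey's theorem, applied to each side of $K_{r,r}$.
- **(F3)** For every forest $T$ and every $r$, the graphs with no induced copy of $T$ and no $K_{r,r}$ subgraph have bounded degeneracy (Kierstead and Penrice [13]; see also [16, Statement 1.3]).

**Theorem 16.** *Let $\mathfrak F$ be a finite set of graphs, and let $\mathfrak G$ be the class of graphs with no induced subgraph in $\mathfrak F$. Min-Envy with $d\le2$ on $\mathfrak G$ is solvable in polynomial time if $\mathfrak G$ has bounded degeneracy, and is NP-hard otherwise. The first case occurs exactly when $\mathfrak F$ contains a complete graph, a complete bipartite graph and a forest, not necessarily distinct.*

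*Proof.* If $\mathfrak F$ contains graphs of all three kinds, then $\mathfrak G$ has bounded degeneracy by (F2) and (F3), and Theorem 7 applies.

If $\mathfrak F$ contains no complete graph, then $\mathfrak G$ contains all complete graphs. The same holds for complete bipartite graphs. In both cases the degeneracy is unbounded and (F1) applies.

Finally, suppose that $\mathfrak F$ contains no forest. Choose $g\ge3$ at least the order of every member of $\mathfrak F$. Each member has a cycle of length at most $g$, so $\mathfrak G$ contains every graph with no such cycle. The degeneracy is unbounded by Lemma 9, and the problem is NP-hard by Theorem 10. ∎

**Theorem 17.** *Let $\mathfrak G$ be any hereditary class. Max-Happy with $d\le2$ on $\mathfrak G$ is solvable in polynomial time if $\tau$ is bounded on $\mathfrak G$, and is NP-hard otherwise.*

*Proof.* The first part is Theorem 13. Suppose that $\tau$ is unbounded. By (F1) and (F2), we may assume that for some $r$ no member of $\mathfrak G$ has a $K_{r,r}$ subgraph.

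Deleting a maximal family of vertex-disjoint three-vertex paths, not necessarily induced, leaves maximum degree at most one. So members of $\mathfrak G$ contain arbitrarily large such families. Order the paths of a family and number the vertices of each path $1,2,3$. For $i<j$, colour $\{i,j\}$ by the set of pairs $(p,q)$ such that vertex $p$ of the $i$th path is adjacent to vertex $q$ of the $j$th path.

Ramsey's theorem gives arbitrarily large monochromatic subfamilies. If such a subfamily has at least $2r$ paths and its colour contains a pair $(p,q)$, then vertex $p$ of the first $r$ paths and vertex $q$ of the last $r$ paths form a $K_{r,r}$. So the colour is empty, and there are no edges between the paths.

Each path induces a path or a triangle. Hence $\mathfrak G$ contains all disjoint unions of three-vertex paths, or all disjoint unions of triangles. Theorem 12 applies. ∎

**Remark 18.** The finiteness of $\mathfrak F$ in Theorem 16 cannot simply be dropped. Consider the graphs in which every induced subgraph on $s\ge1$ vertices has a vertex of degree at most $\log_2s$. This class is hereditary, and has unbounded degeneracy because it contains the hypercubes. Theorem 7 solves Min-Envy with $d\le2$ on it in time $m^{O(\log m)}$. So the problem is not NP-hard there unless all of NP is solvable in quasi-polynomial time.

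## 7 Conclusion

With at most two preferred houses per agent, the two objectives have different boundaries. Envy can be minimized in polynomial time on every class of bounded degeneracy, and on no other finitely defined class unless P = NP. Among hereditary classes, and under the same assumption, happiness is tractable only within a bounded number of vertex deletions from maximum degree one.

Theorem 11 shows that the boundary for envy moves when a third house is allowed, and locating it for $d=3$ is the natural next problem. It would also be interesting to know whether Max-Happy with $d\le2$ is fixed-parameter tractable in $\tau$.
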